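# DUALITY IN SEMI-INFINITE PROGRAMS BY ELIMINATION: A SHORT PROOF OF THE CORRECTED EXTENDED DUAL THEOREM

Claude

*Autonomous unpublished manuscript*

## Foreword

The Extended Dual Theorem of Charnes, Cooper and Kortanek [1, Theorem 4] asserts that the four alternatives of linear programming duality persist for infinite systems with a compact set of coefficients. As worded in their 1962 memorandum it is false, as has been known since 1965, and a counterexample is given below. A qualification such as the existence of a strictly feasible point is needed.

We prove all four alternatives, with attainment in the dual, under a qualification that covers compact systems with a strictly feasible point, all finite systems, and mixtures of the two. The proof is one induction on the number of variables. Its only analytic tools are that continuous images of compact sets are compact and that a continuous function on a compact set has a maximum.

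## Introduction

The proof in [1] starts from Carathéodory's theorem on convex hulls, derives Haar's theorems [2] on homogeneous and inhomogeneous inequalities, and finishes with a regularized pair of programs. Its appendix assumes that a strictly feasible point can be had without loss of generality, and this step fails. Duffin and Karlovitz [3] exhibited duality gaps and corrected Haar's statement. Charnes, Cooper and Kortanek [4] showed that every system has a canonically closed equivalent, with interior points, that has no gap.

The shortest proofs of the corrected theorem known to us have two stages. Carathéodory's theorem is used to show that a convex hull or cone generated by the coefficients is closed. A separation or nearest-point argument then supplies the multipliers. See Goberna and López [5], and Dines [6] for the underlying theorem on strict inequalities. To admit finitely many constraints that cannot hold strictly, one also needs the closedness of finitely generated cones (Kager [7] has a short proof) or finite duality. Borwein [8] takes another route, through a theorem of Helly type.

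None of these results is used here. We use the elimination method of Fourier [9] and Motzkin [10], in the form that Kuhn [11] gave it for finite systems of strict and weak inequalities. The closest earlier work is that of Basu, Martin and Ryan [12], who extend elimination to arbitrary infinite systems of weak inequalities and also describe an earlier use of it by Blair. In their setting a variable whose coefficients all have one sign cannot in general be removed, and such "dirty" variables need a separate analysis.

Our observation is that this obstacle disappears when the compact part of the system is made *strict* and pairs of inequalities are combined with *convex* weights. Compactness then survives each elimination, and each variable has a tightest bound on every side on which it is constrained. The finite argument goes through almost unchanged. We have not found this proof in the literature, and we claim novelty only for the proof.

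A later section, not needed for the main proof, shows that the corrected theorem yields every system for which the four alternatives hold for all objectives.

## The Extended Dual Theorem

Let $P_0,P_i\in\mathbb R^m$ and $c_i\in\mathbb R$, where $i$ ranges over an arbitrary index set. The dual programs are

$$
\begin{array}{ll}
\text{I:} & \inf\ u^TP_0\quad\text{subject to}\quad f_i(u):=u^TP_i-c_i\ge0\ \text{ for all } i,\\[6pt]
\text{II:} & \sup\ \sum_i c_i\lambda_i\quad\text{subject to}\quad \sum_i\lambda_iP_i=P_0,\ \ \lambda\ge0,
\end{array}
$$

where only finitely many $\lambda_i$ may be non-zero. If $u$ and $\lambda$ are feasible, then

$$
u^TP_0=\sum_i\lambda_i\,u^TP_i\ \ge\ \sum_i c_i\lambda_i. \tag{1}
$$

We identify affine functions with their coefficient vectors in $\mathbb R^{m+1}$. A *combination* always means a finite linear combination with non-negative coefficients. It *uses* a set $A$ if some member of $A$ has a positive coefficient.

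Multiplying $f_i$ by a positive number only rescales $\lambda_i$. As in [1], the programs are *Haar programs* if, after such scaling, the set $\{f_i\}$ is compact.

**Definition.** Haar programs, and their constraint system, are *proper* if after scaling $\{f_i\}=A\cup B$, where $A$ is compact, $B$ is finite, and

> (Q) no combination of members of $A\cup B$ that uses $A$ is identically zero.

Either set may be empty, and consistency is not assumed.

**Theorem 1 (Extended Dual Theorem, corrected).** *For proper Haar programs exactly one of the following holds.*

1. *I is inconsistent, and II is consistent with supremum $+\infty$.*
2. *II is inconsistent, and I is consistent with infimum $-\infty$.*
3. *Both programs are inconsistent.*
4. *Both are consistent, and $\inf u^TP_0=\sup\sum_i c_i\lambda_i=\sum_i c_i\lambda_i^*$ for some feasible $\lambda^*$.*

Some examples will show what the hypothesis admits and why it is there.

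**Examples.** (a) A compact system with a point at which every $f_i$ is positive is proper: take $B=\emptyset$ and evaluate a combination at that point. This is the usual corrected form of the theorem.

(b) Every finite system is proper, with $A=\emptyset$. Thus Theorem 1 contains ordinary linear programming duality.

(c) More generally, (Q) holds if at some point the members of $A$ are positive and those of $B$ are non-negative. In particular, finitely many equations may be included.

(d) Compactness alone does not suffice. In the manner of [3], minimize $x$ subject to

$$
sx+s^2y+w\ge0\quad(0\le s\le1),\qquad -w\ge0,\qquad x\ge-1 .
$$

The coefficient set is compact. It omits the zero vector, so it stays compact when normalized to unit length. The constraints force $w=0$, then $x+sy\ge0$ for $0<s\le1$, and so $x\ge0$. The origin is feasible, so the infimum is $0$.

The dual maximizes $-\beta$ over $\lambda_s,\alpha,\beta\ge0$ subject to

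$$
\sum_s s\lambda_s+\beta=1,\qquad \sum_s s^2\lambda_s=0,\qquad \sum_s\lambda_s=\alpha .
$$

This is consistent, and it forces $\lambda_s=0$ for $s>0$ and hence $\beta=1$. The dual value is $-1$, and none of the four alternatives holds.

The proof of Theorem 1 rests on the following form of Motzkin's transposition theorem. For other infinite forms see [5, Chapter 3]. A *certificate* for $(A,B)$ is a combination of members of $A\cup B$ that either is a negative constant, or is identically zero and uses $A$.

**Lemma 1 (Elimination).** *Let $A$ be a compact set and $B$ a finite set of affine functions on $\mathbb R^m$. If the system*

$$
f(u)>0\quad(f\in A),\qquad g(u)\ge0\quad(g\in B) \tag{2}
$$

*has no solution, then $(A,B)$ has a certificate.*

**Proof.** We use induction on $m$. For $m=0$ the functions are constants, and any one whose inequality fails is a certificate.

Let $m\ge1$. Write $u=(v,t)$ with $t\in\mathbb R$, let $a(f)$ be the coefficient of $t$ in $f$, and put $B_1=\{g\in B: a(g)\ne0\}$. With $[f,g]$ denoting the segment from $f$ to $g$, define two sets of functions of $v$:

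$$
\begin{aligned}
A'&=\{h:\ a(h)=0,\ \ h\in[f,g]\text{ for some }f\in A,\ g\in A\cup B_1\},\\
B'&=\{h:\ a(h)=0,\ \ h\in B\ \text{ or }\ h\in[f,g]\text{ for some }f,g\in B_1\}.
\end{aligned}
$$

The set $A'$ is compact, being a closed part of a continuous image of $A\times(A\cup B_1)\times[0,1]$. The set $B'$ is finite, since a segment with ends in $B_1$ contains at most one $h$ with $a(h)=0$. Each member of $A'$ is a combination that uses $A$, because it cannot be an endpoint in $B_1$. Hence a certificate for $(A',B')$ gives one for $(A,B)$. By induction, it suffices to extend any solution $v$ of the system for $(A',B')$ to a solution $(v,t)$ of (2).

Fix such a $v$. The inequalities of (2) with $a(f)=0$ belong to the new system, so they hold for every $t$. For the others write

$$
f(v,t)=a(f)\,\bigl(t-r(f)\bigr).
$$

Each bounds $t$ by $r(f)$, from below if $a(f)>0$ and from above if $a(f)<0$.

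*Among the lower bounds, if there are any, one is largest.* As $B$ is finite, we need only consider $A$. Given $f_0\in A$ with $a(f_0)>0$, the set

$$
C=\{f\in A:\ a(f)\ge0,\ \ f(v,r(f_0))\le0\}
$$

is compact and contains $f_0$. It has no member with $a(f)=0$, since those are positive at $v$. So $C$ consists exactly of the $f\in A$ with $a(f)>0$ and $r(f)\ge r(f_0)$, and the continuous function $r$ has a maximum on it. Symmetrically, among the upper bounds, if there are any, one is smallest.

Let $p$ give the largest lower bound and $q$ the smallest upper bound, with ties decided in favor of $A$. It is enough to satisfy their two inequalities, which is trivial if either is absent. If both are present, their slopes differ, so we can choose $t$ with $p(v,t)=q(v,t)$. This common value equals $h(v)$, where $h$ is the member of $[p,q]$ with $a(h)=0$. If $p$ or $q$ lies in $A$, then $h\in A'$ and the value is positive. Otherwise $h\in B'$ and the value is non-negative. In both cases $(v,t)$ solves (2). Q.E.D.

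## Proof of the Extended Dual Theorem

The four cases are mutually exclusive. By (Q), any certificate for $(A,B)$ is a negative constant.

Suppose I is inconsistent. Then (2) has no solution, so by Lemma 1 some combination $\sum_i\nu_if_i$ is a negative constant. This says that $\sum_i\nu_iP_i=0$ and $\sum_i c_i\nu_i>0$. If II has a feasible $\lambda$, then $\lambda+k\nu$ is feasible for all $k\ge0$, and case 1 holds. Otherwise case 3 holds.

Suppose I is consistent, with infimum $z$. If $z=-\infty$, then (1) gives case 2. If $z$ is finite, adjoin the function $z-u^TP_0$ to $A$. The enlarged system (2) has no solution, so Lemma 1 gives a certificate

$$
\sum_i\lambda_i^*f_i(u)+\mu\,(z-u^TP_0)\equiv-\gamma,\qquad \lambda^*\ge0,\quad \mu,\gamma\ge0 .
$$

If $\mu$ were zero, this would be a certificate for $(A,B)$, hence a negative constant. That is impossible, as we see by evaluating at a feasible point of I. We may therefore take $\mu=1$. Comparing coefficients gives

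$$
\sum_i\lambda_i^*P_i=P_0,\qquad \sum_i c_i\lambda_i^*=z+\gamma\ge z .
$$

With (1), this is case 4. Q.E.D.

**Remark.** The role of strictness can be seen in one variable. The compact system $s^2t-s\ge0$, $0\le s\le1$, has no solution, although its only $t$-free member, $0\ge0$, is true. Its lower bounds $1/s$ have no maximum. In the strict system that member reads $0>0$ and is itself the certificate.

## Reduction of General Systems to Proper Ones

Now let $\{f_i\}$ be an arbitrary system with solution set $W$. Let $K$ be the cone of all combinations of the $f_i$ and the constant $1$. Comparing coefficients shows that

$$
u^TP_0-c\in K\iff \text{II has a feasible }\lambda\text{ with }\sum_i c_i\lambda_i\ge c. \tag{3}
$$

The next lemma is a version of the representation theorem of [4]. The theorem after it recasts the idea of uniform duality studied by Duffin, Jeroslow and Karlovitz [13].

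**Lemma 2.** *$W$ is the solution set of some proper Haar system.*

**Proof.** If $W=\emptyset$, take the single inequality $-1\ge0$. Otherwise, choose a simplex in the convex set $W$ that spans its affine hull $L$, and move the origin to the barycenter. Then $L$ is a subspace, and $W$ contains a ball in $L$ of some radius $\delta>0$ about $0$. Let $B$ consist of the functions $\pm u^Tb$, with $b$ running through a basis of $L^\perp$, and let

$$
A=\{1+u^Tp:\ p\in L,\ \ 1+u^Tp\ge0\text{ on }W\}.
$$

This set is closed, and $|p|\le1/\delta$ on it, so it is compact. Evaluation at $0$ gives (Q).

Every point of $W$ solves the new system. Conversely, any solution lies in $L$. On $L$ each $f_i$ has the form $d+u^Tp$ with $p\in L$ and $d\ge\delta|p|$. So on $L$ it is either zero or a positive multiple of a member of $A$. Hence the solution lies in $W$. Q.E.D.

**Theorem 2.** *For an arbitrary system, the four alternatives hold for every $P_0$ if and only if $K$ contains a proper Haar system with solution set $W$.*

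**Proof.** Suppose $K$ contains such a system. If $W=\emptyset$, Lemma 1 and (Q) put a negative constant in $K$, and case 1 or 3 follows as before. If $W\neq\emptyset$ and $z=-\infty$, then (1) gives case 2. If $z$ is finite, apply Theorem 1 and (3) to the proper system. They give $u^TP_0-z\in K$. Then (3) and (1), applied to the original system, give case 4.

Conversely, suppose the alternatives hold for every $P_0$. If $W=\emptyset$, take $P_0=0$. Program II is then consistent, so case 1 holds and $-1\in K$ by (3). The system $-1\ge0$ serves. If $W\ne\emptyset$, case 4 and (3) show that $K$ contains every affine function that is non-negative on $W$. It therefore contains the system of Lemma 2. Q.E.D.

In particular, Theorem 2 covers the consistent systems with the Farkas–Minkowski property considered in [1]. For these, $K$ contains by definition every affine function that is non-negative on $W$.

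## APPENDIX: HAAR'S THEOREM ON INHOMOGENEOUS INEQUALITIES

In [1] the dual theorem is deduced from Haar's theorem. Here the corrected form of Haar's theorem, with its bound on the number of terms, is a consequence.

**Theorem 3.** *Let $\{f_i\}$ be a consistent proper Haar system on $\mathbb R^m$, and let the affine function $D$ be non-negative on its solution set. Then $D=\sum_i\lambda_if_i+\lambda_0$, where $\lambda_0\ge0$, $\lambda\ge0$, and at most $m+1$ of the $f_i$ have non-zero coefficients.*

**Proof.** Write $D=u^TP_0-c$. The infimum of I is at least $c$, so Theorem 1 and (3) give $D\in K$. Take a representation that uses as few $f_i$ as possible. If those $f_i$ were linearly dependent, adding a suitable multiple of the dependence would remove one of them and keep the other coefficients non-negative. They are therefore independent in $\mathbb R^{m+1}$. Q.E.D.
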